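\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NW}{\hat f^{\,\mathsf{NW}}}
\newcommand{\PC}{\hat f^{\,\mathsf{PC}}}
\newcommand{\GM}{\hat f^{\,\mathsf{GM}}}

\title{Monotonicity preservation by kernel regression estimators:\\
short proofs by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis proved that the Nadaraya--Watson estimator turns all monotone data into
monotone curves exactly when its kernel is log concave. His proof of necessity
rests on Sierpi\'nski's theorem about measurable midpoint concave functions.
Here that theorem is replaced by one integration over $[0,1]$, with no added
assumption on the kernel. The companion results on the Priestley--Chao and
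Gasser--M\"uller estimators are also given short proofs, the former without
Fourier analysis.
\end{abstract}

\section{Introduction and summary}\label{intro}

Consider data $(x_1,y_1),\dots,(x_n,y_n)\in\R^2$ that are \emph{co-monotone}:
\[
 x_1\le\dots\le x_n\quad\text{and}\quad y_1\le\dots\le y_n.
\]
Let $K$ be a \emph{kernel}, that is, any Lebesgue measurable function
$K\colon\R\to[0,\infty)$ with integral $1$. Three classical formulas produce a
curve from $K$ and the data.

The \emph{Nadaraya--Watson (NW) estimator} \cite{nadaraya,watson} is
\[
 \NW(x):=\frac{\sum_{i=1}^n y_iK(x-x_i)}{\sum_{i=1}^n K(x-x_i)},
\]
with domain $D$ consisting of the points where the denominator is positive.

The \emph{Priestley--Chao (PC) estimator} \cite{pc} involves one more real
number $x_0\le x_1$:
\[
 \PC(x):=\sum_{i=1}^n w_iK(x-x_i),\qquad w_i:=y_i(x_i-x_{i-1}).
\]

The \emph{Gasser--M\"uller (GM) estimator} \cite{gm} is
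\[
 \GM(x):=\sum_{i=1}^n y_i\int_{s_{i-1}}^{s_i}K(x-t)\,dt,
\]
where $s_0:=-\infty$, $s_n:=\infty$, and $s_i:=(x_i+x_{i+1})/2$ for $0<i<n$.
The last two estimators have domain $\R$.

An estimator is said to \emph{preserve monotonicity} for $K$ if it is
nondecreasing on its domain for every $n$ and all co-monotone data. The
following three theorems are due to Pinelis \cite{pinelis}. The purpose of this
note is to simplify their proofs, chiefly that of the first.

\begin{theorem}\label{th:NW}
The kernels for which the NW estimator preserves monotonicity are exactly the
log-concave ones.
\end{theorem}

Log-concavity means concavity of $\ln K\colon\R\to[-\infty,\infty)$.
Explicitly,
\begin{equation}\label{eq:lc}
 K\big((1-t)a+tb\big)\ge K(a)^{1-t}K(b)^t
\end{equation}
whenever $a<b$, $K(a)K(b)>0$, and $t\in[0,1]$. As noted in \cite{pinelis}, the
sufficiency of this condition essentially goes back to Mukerjee
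\cite[Remark~2.1]{mukerjee}.

\begin{theorem}\label{th:PC}
For every kernel and all co-monotone data, $\PC$ is nondecreasing only if
$w_1=\dots=w_n=0$, in which case $\PC=0$. In particular, there is no kernel for
which the PC estimator preserves monotonicity.
\end{theorem}

\begin{theorem}\label{th:GM}
For every kernel and all co-monotone data, $\GM$ is nondecreasing.
\end{theorem}

The difficulty in Theorem~\ref{th:NW} is the necessity of \eqref{eq:lc}, because
$K$ is not assumed to be continuous, locally bounded, or supported on an
interval. The idea used here is as follows. Let $g(t)$ be the ratio of the left
side of \eqref{eq:lc} to the right side. Samples of size two show that
\[
 g(s)g(t)\ge g\big((s+t)\bmod 1\big)\qquad\text{for }s,t\in[0,1].
\]
Integration in $s$ gives $g(t)\int_0^1g\ge\int_0^1g$. Hence $g(t)\ge1$, which is
\eqref{eq:lc}.

Section~\ref{discuss} compares this with earlier work. The proofs are in
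Section~\ref{proofs}, and they use none of the cited results.

\section{Discussion}\label{discuss}

\subsection{The route through midpoint concavity}

Behind Theorem~\ref{th:NW} is the four-point inequality
\begin{equation}\label{eq:four}
 K(u+p)K(u+q)\ge K(u)K(u+p+q)\qquad(u\in\R,\ p\ge0,\ q\ge0).
\end{equation}
It says that $K$ is a P\'olya frequency function of order two, or that the
translates of $K$ have a monotone likelihood ratio. Its equivalence to
log-concavity is classical; see Schoenberg \cite[Lemma~1]{schoenberg} and the
survey \cite[Proposition~2.3]{sw}.

The earlier derivations of log-concavity from \eqref{eq:four} that are known to
us pass through the case $p=q$, which is midpoint concavity of $\ln K$. They then
either assume continuity, as in \cite[Proposition~4]{zou}, or, as in
\cite{pinelis}, apply the theorem of Blumberg \cite{blumberg} and Sierpi\'nski
\cite{sierpinski}: a real-valued measurable midpoint concave function on an
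interval is concave. Written out in the usual way, this route has four steps:
\begin{enumerate}
\item[(i)] show that the set $\{K>0\}$ is an interval;
\item[(ii)] use measurability to bound $\ln K$ locally inside this interval;
\item[(iii)] deduce continuity there from local boundedness;
\item[(iv)] prove \eqref{eq:lc} for dyadic $t$ by induction, and pass to the
limit.
\end{enumerate}
Step (i) needs its own argument, since the indicator of the rationals is
measurable and satisfies \eqref{eq:four} whenever $p=q$.

The proof below has none of these steps. It keeps the cases $p\ne q$ of
\eqref{eq:four}, which are no harder to obtain, and gets \eqref{eq:lc} for all
$t$ at once from the integration \eqref{eq:avg}.

\subsection{Sources of the ideas}

The sufficiency proof for Theorem~\ref{th:NW} is that of \cite{pinelis} in
condensed form; it is the symmetrization familiar from Chebyshev's sum
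inequality. Testing necessity on two data points also comes from \cite{pinelis}.

We have not seen the averaging proof that \eqref{eq:four} implies \eqref{eq:lc}
elsewhere, but its ingredients have precedents. Dividing by an exponential is a
standard normalization in work on log-concavity. Subtracting a linear function
and integrating over a period was used for Cauchy's functional equation by
Alexiewicz and Orlicz \cite{ao}; see \cite{reem} for the history of that
equation. In logarithmic form, our conclusion is that a certain subadditive
periodic function is nonnegative, and Matkowski \cite{matkowski} proves such
statements under local boundedness assumptions. Finally, the same integration
without the exponential normalization gives
\[
 K(m)\int_a^bK\ge K(a)\int_m^bK+K(b)\int_a^mK\qquad(a<m<b).
\]
This is the concavity of $K\circ F^{-1}$, with $F$ the distribution function of
$K$, which appears in Bobkov's characterization of log-concave laws
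\cite{bobkov}; see also \cite[Proposition~2.21]{sw}.

For Theorem~\ref{th:PC}, the first step, that $\PC$ must vanish, is taken from
\cite{pinelis}. There the proof continues with the Fourier transform and the
linear independence of exponentials, which would work for unordered $y_i$ as
well. We use instead the ordering assumed in the theorem. It allows the weights
$w_i$ at most one change of sign, so that a standard single-crossing argument
applies. For Theorem~\ref{th:GM}, we merely use the well-known description of
the GM estimator as a convolution; see e.g.\ \cite{cm}.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th:NW}]
When verifying \eqref{eq:four}, we may assume that $p,q>0$ and
$K(u)K(u+p+q)>0$, since it is trivial otherwise.

\smallskip\noindent\emph{Sufficiency.}
Let $K$ be log concave. Apply \eqref{eq:lc} with $a=u$ and $b=u+p+q$, once for
$t=p/(p+q)$ and once for $t=q/(p+q)$. The product of the two inequalities is
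\eqref{eq:four}. Now, for $x<z$ in $D$, put $k_i:=K(x-x_i)$ and $l_i:=K(z-x_i)$.
Then
\[
 \big(\NW(z)-\NW(x)\big)\sum_ik_i\sum_jl_j
 =\sum_{i,j}(y_j-y_i)k_il_j
 =\sum_{i<j}(y_j-y_i)(k_il_j-k_jl_i).
\]
For co-monotone data, every term of the last sum is nonnegative, by
\eqref{eq:four} with $(u,p,q)=(x-x_j,\,x_j-x_i,\,z-x)$. Thus $\NW(z)\ge\NW(x)$.

\smallskip\noindent\emph{Necessity.}
Let the NW estimator preserve monotonicity for $K$. For the two data points
$(-p,0)$ and $(0,1)$, both $u$ and $u+q$ lie in $D$, and $\NW(u)\le\NW(u+q)$
reads
\[
 \frac{K(u)}{K(u)+K(u+p)}\le\frac{K(u+q)}{K(u+q)+K(u+p+q)}.
\]
Clearing the denominators gives \eqref{eq:four}.

Fix $a<b$ with $K(a)K(b)>0$, and for real $t$ set
\[
 g(t):=\frac{K\big((1-t)a+tb\big)}{K(a)^{1-t}K(b)^t}.
\]
Then $g(0)=g(1)=1$. Moreover, \eqref{eq:four} holds with $g$ in place of $K$,
because the denominators on its two sides are equal. For $s,t\in[0,1]$, the
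choices $(u,p,q)=(0,s,t)$ and $(u,p,q)=(s+t-1,\,1-t,\,1-s)$ give, respectively,
\[
 g(s)g(t)\ge
 \begin{cases}
  g(s+t)&\text{if }s+t\le1,\\
  g(s+t-1)&\text{if }s+t\ge1.
 \end{cases}
\]
The integral $I:=\int_0^1g(s)\,ds$ is finite because $K$ is integrable, and it is
positive because $g(s)g(1-s)\ge1$ for all $s\in[0,1]$. Integrating the last
display in $s$, we get
\begin{equation}\label{eq:avg}
 g(t)\,I\ge\int_0^{1-t}g(s+t)\,ds+\int_{1-t}^1g(s+t-1)\,ds
 =\int_t^1g+\int_0^tg=I.
\end{equation}
Hence $g(t)\ge1$ for every $t\in[0,1]$, which is \eqref{eq:lc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:PC}]
Suppose that $\PC$ is nondecreasing. A nonzero value would keep $|\PC|$ bounded
away from $0$ on a half-line, whereas $\PC$ is integrable. So $\PC=0$.

Let $J:=\{i\colon w_i\ne0\}$. For $i\in J$ we have $x_i>x_{i-1}$. Hence the
points $x_i$ increase strictly along $J$, and $w_i$ has the sign of $y_i$ there.
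As the $y_i$ are nondecreasing, the negative weights precede the positive ones.
So there is a real $c$ such that $x_i-c$ has the same sign as $w_i$ for each
$i\in J$. The function $H(v):=\int_\R\arctan(v+u)K(u)\,du$ is strictly
increasing, and
\[
 0=\int_\R\big(\arctan x-H(c)\big)\PC(x)\,dx
  =\sum_{i\in J}w_i\big(H(x_i)-H(c)\big).
\]
Each term of this sum is positive, so $J$ is empty. The last assertion of the
theorem follows on taking $n=2$, $x_1<x_2$, and $y_1=y_2=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:GM}]
Let $\varphi(t):=y_i$ for real $t$ with $s_{i-1}<t\le s_i$. This step function is
bounded and nondecreasing. Therefore
\[
 \GM(x)=\int_\R\varphi(t)K(x-t)\,dt=\int_\R\varphi(x-u)K(u)\,du
\]
is nondecreasing in $x$.
\end{proof}

\end{document}
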